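\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\R{\mathbb{R}}
\def\THR{\mathrm{THR}}
\def\THQ{\mathrm{THQ}}
\def\Leb{\mathrm{Leb}}
\def\M{\mathcal{M}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\bf Safe Individualized Treatment Rules for Ordinal and Continuous Outcomes: Sharp Harm Bounds under a Rank Correlation Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportion of individuals harmed by a treatment depends on the unidentified joint distribution of potential outcomes. For binary outcomes, a lower bound on their correlation gives a sharp bound on this proportion, and hence safe individualized treatment rules (ITRs). We solve the corresponding problem for arbitrary real-valued outcomes. Under strong ignorability and a lower bound $\kappa_L<1$ on Kendall's rank correlation, with ties counted as concordant, we derive explicit sharp bounds on the harm rate. For outcomes with finite means, we also derive the sharp upper bound on the expected amount of harm. Although the constraint is not convex, the harm rate bound has a simple form: it averages Makarov's bound over a sliding window of ranks. The bounds determine the optimal ITR under both harm constraints. For bounded outcomes, any uniform confidence band for the conditional outcome distributions yields a rule that is safe in finite samples. In a trial of size $N$ without covariates, its regret is at most of order $1/\{(1-\kappa_L)\sqrt N\}$. For $\kappa_L\ge 7/8$, no safe procedure improves this rate, truncated at one, in general. Finally, when the expert supplies a nondegenerate lower bound on the copula, such as positive quadrant dependence, the sharp upper bound on the harm rate is the smallest sum of binary-outcome bounds along a chain of thresholds.
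\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) can improve outcomes on average and still leave many patients worse off than they would have been without treatment \citep{Kallus2022}. For binary outcomes, \citet{Wu2025} proposed to maximize the reward subject to a cap on the proportion harmed. Because this proportion is not identified, their rules control an upper bound on it. To make that bound useful, they ask an expert for a lower bound on the correlation between the potential outcomes. They left ordinal and continuous outcomes open, and noted that one must then control both how many people are harmed and by how much.

The obstacle is an identification problem that is older than safe ITRs. Given only the two marginal distributions, the sharp bounds on the harm rate are those of \citet{Makarov1982} and \citet{Ruschendorf1982}; see \citet{FanPark2010} and \citet{Lu2018}. These bounds are wide. A treatment that shifts a normal outcome upward by a full standard deviation may harm 62\% of those treated. \citet{Heckman1997} therefore indexed departures from rank preservation by Kendall's rank correlation, and explored their consequences by sampling permutations with a given correlation. Sampling does not locate the worst case, however, and neither does a parametric model. In the same example, a rank correlation of 0.7 gives a harm rate of about 2\% under a Gaussian copula. We show that the worst case is about 31\%.

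This article makes three contributions. First, we obtain the sharp bounds on the harm rate under a lower bound on Kendall's correlation, for arbitrary marginal distributions. Shifting one outcome then gives pointwise sharp bounds on the whole distribution function of the individual treatment effect. For outcomes with finite means, we also obtain the sharp upper bound on the harm quantity. The main step shows that the worst case is approached by populations made of two groups, within each of which treatment preserves ranks. On such populations the quadratic correlation constraint becomes linear.

Second, we derive the optimal ITR under both harm constraints. For bounded outcomes, we turn any uniform confidence band for the outcome distributions into a rule with a finite-sample safety guarantee and a bound on its loss of reward. A lower bound for trials without covariates shows that the dependence on the sample size and on a high assumed correlation is unavoidable.

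Third, we consider an expert who bounds the correlation between every pair of dichotomized potential outcomes through a nondegenerate copula. The sharp bound on the harm rate is then the length of a shortest path whose steps are binary-outcome bounds of the kind used by \citet{Wu2025}.

Several lines of work add dependence information to Makarov's problem. \citet{Williamson1990} use pointwise bounds on the copula, and \citet{FanPark2009} and \citet{Kaas2009} combine that approach with the copula bounds implied by a measure of association \citep{Nelsen2001}. For a difference of outcomes, the approach uses only the upper envelope of the admissible copulas. A lower bound on dependence always admits rank preservation, so this envelope is trivial and Makarov's bounds are returned unchanged. \citet{Bernard2017} and \citet{Lux2019} give bounds for sums under variance constraints and two-sided copula information. Other restrictions include stochastic increasingness \citep{Frandsen2021}, positive dependence of ordinal outcomes \citep{Mandel2026}, a copula model \citep{Chaoge2026} and monotone response \citep{Cote2026}. \citet{Wu2024} and \citet{Bodik2025} advocate correlation as a sensitivity parameter, while \citet{Jin2026} and \citet{Scauda2026} study policies under worst-case harm constraints. To our knowledge, the sharp bounds in Theorems \ref{thm1} and \ref{thm4} are new.

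Our proofs use two classical ideas. One is the inequality between Spearman's footrule and Kendall's distance, with its equality case \citep{Diaconis1977,Petersen2015,Kokol2023}. The other is that vertex-weighted matching problems can be solved level by level, in the spirit of \citet{Mendelsohn1958}. We prove the versions that we need.

Section \ref{sec2} sets up the problem, and Section \ref{sec3} gives the sharp bounds. Section \ref{sec4} derives and estimates the optimal safe ITR. Section \ref{sec5} treats expert knowledge about dichotomized outcomes, and Section \ref{sec6} concludes. All proofs are in the Supplementary Material.

\section{Setup}\label{sec2}

\subsection{Notation}

Let $X$ be a vector of covariates, $A\in\{0,1\}$ the treatment, and $Y(0),Y(1)$ real-valued potential outcomes, with larger values preferred. We observe $(X,A,Y)$, where $Y=Y(A)$. Write $F_a(y\mid x)=\P(Y(a)\le y\mid X=x)$ and $F_a^-(y\mid x)=\P(Y(a)<y\mid X=x)$, and let $Q_a(u\mid x)=\inf\{y:F_a(y\mid x)\ge u\}$. These distributions may be discrete, continuous or mixed. We write $z_+=\max\{z,0\}$.

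The conditional average treatment effect is $\tau(x)=\E\{Y(1)-Y(0)\mid X=x\}$. Following \citet{Wu2025}, define the conditional treatment harm rate and harm quantity by
\[
\THR(x)=\P\{Y(1)<Y(0)\mid X=x\},\qquad \THQ(x)=\E[\{Y(0)-Y(1)\}_+\mid X=x].
\]
We assume $\E|Y(a)|<\infty$ whenever the reward or the harm quantity is involved.

\subsection{Problem Description}

An ITR $\pi$ maps $x$ to a treatment probability in $[0,1]$. It has reward $R(\pi)=\E\{Y(0)\}+\E\{\pi(X)\tau(X)\}$, harm rate $\THR(\pi)=\E\{\pi(X)\THR(X)\}$ and harm quantity $\THQ(\pi)=\E\{\pi(X)\THQ(X)\}$.

\begin{assumption}[Strong ignorability]\label{as1}
$\{Y(0),Y(1)\}\indep A\mid X$, and $0<\P(A=1\mid X)<1$.
\end{assumption}

Assumption \ref{as1} identifies $F_0$ and $F_1$ and leaves their coupling unrestricted. To describe the coupling, draw two independent individuals with covariates $x$, and mark the second with a prime. Define
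\[
\kappa(x)=1-2\,\P\big[\{Y(0)-Y'(0)\}\{Y(1)-Y'(1)\}<0\mid X=X'=x\big].
\]
For continuous outcomes, $\kappa(x)$ is Kendall's rank correlation. In general, it is the version that counts tied pairs as concordant.

\begin{assumption}[Expert knowledge]\label{as2}
$\kappa(x)\ge\kappa_L(x)$ for a given measurable function $\kappa_L$ with values in $[-1,1)$.
\end{assumption}

For example, $\kappa_L=0.7$ says that treatment reverses the order of at most 15\% of pairs of comparable patients. Like the harm rate, this statement does not depend on the outcome scale. We put
\[
d(x)=\{1-\kappa_L(x)\}/4 .
\]

Call a joint law \emph{admissible} if it agrees with the observed distribution and satisfies Assumptions \ref{as1} and \ref{as2}. A \emph{sharp} bound is a supremum or infimum over admissible laws; it need not be attained. Given thresholds $\lambda_1,\lambda_2>0$, our target is a solution $\pi^\dag$ of
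\begin{equation}\label{eq1}
\max_\pi R(\pi)\quad\text{s.t.}\quad \THR(\pi)\le\lambda_1\ \text{ and }\ \THQ(\pi)\le\lambda_2\ \text{ for every admissible law.}
\end{equation}

The coefficient $\kappa$ is quadratic in the joint law, and the admissible set is in general not convex. For instance, on many equally likely levels, the cyclic shifts by $+1$ and $-1$ have the same $\kappa$, but their equal mixture has a smaller one. Optimal transport duality therefore does not apply directly.

\section{Sharp Bounds under a Rank Correlation Constraint}\label{sec3}

\subsection{The Sharp Bounds}

We fix $x$ and suppress it in this section. For nondecreasing $p,q:\R\to[0,1]$, define
\begin{equation}\label{eq2}
\M_d(p,q)=\sup_{\theta>0}\ \frac1\theta\left[\int_\R\sup_{y\in\R}\Big(\min\{p(y),w+\theta\}-\max\{q(y),w\}\Big)_+\,\mathrm dw-d\right].
\end{equation}
The integrand is the largest gap between $p$ and $q$ that is visible through the window of ranks $[w,w+\theta]$.

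\begin{theorem}[Sharp bounds]\label{thm1}
Under Assumptions \ref{as1} and \ref{as2}, the following hold for arbitrary $F_0$ and $F_1$.

(a) The sharp upper bound on the harm rate is
\[
\THR_U=1-\M_d(F_0,F_1^-).
\]

(b) The sharp lower bound on the harm rate is $\THR_L=\M_d(F_1,F_0)$.

(c) If $F_0$ and $F_1$ have finite means, the sharp upper bound on the harm quantity is
\[
\THQ_U=\inf_{\beta>0}\left\{\beta d+\int_\R m_\beta(t)\,\mathrm dt\right\},
\]
where, with $U$ uniform on $(0,1)$,
\[
m_\beta(t)=\min_{0\le p\le1}\Big[\P\{U>p,\ Q_0(U)-\beta U>t\}+\P\{U\le p,\ Q_1(U)-\beta U\le t\}\Big].
\]
The bounds in (a) and (c) are approached by admissible laws that are mixtures of two comonotone laws.
\end{theorem}

As $\theta\to\infty$, the expression maximized in \eqref{eq2} tends to $\sup_y\{p(y)-q(y)\}_+$. An infinitely wide window thus gives Makarov's bounds, which use only the single largest gap between the two distribution functions. A narrower window collects evidence from gaps throughout the distribution, at the price $d/\theta$. Theorem \ref{thm1} says that the best window exhausts the information in Assumption \ref{as2}.

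The worst case has a simple interpretation. There are two latent groups, one of which is harmed, and treatment preserves ranks within each group. A drug with responders and slightly harmed nonresponders can behave in this way.

Since $\kappa$ is unchanged by shifts, replacing $F_1(y)$ by $F_1(y+z)$ in (a) and (b) gives the sharp bounds on $\P\{Y(1)-Y(0)<z\}$ for every $z$. This covers harm that exceeds a clinically relevant margin.

\begin{remark}[The sign alone is uninformative]\label{rm1}
If $\kappa_L\le0$, the bounds in (a) and (c) equal the bounds without expert knowledge. Section \ref{sec5} gives a qualitative assumption that can help.
\end{remark}

\begin{remark}[Other coefficients]\label{rm2}
A nonnegative lower bound on Kendall's tau-a, Kendall's tau-b or the Goodman--Kruskal gamma is also a lower bound on $\kappa$. For continuous outcomes, a lower bound $\rho_L<1$ on Spearman's correlation makes (a) and (c) valid with $d=\{(1-\rho_L)/24\}^{1/2}$. We do not claim sharpness for Spearman's correlation, or for the first three coefficients when there are ties.
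\end{remark}

\subsection{Densities That Cross Once}

The bound simplifies for many familiar models, including location shifts of a unimodal density.

\begin{corollary}\label{cor1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and that $F_0,F_1$ have densities with $f_0\ge f_1$ on $(-\infty,y^*)$ and $f_0\le f_1$ on $(y^*,\infty)$ for some $y^*$. Then
\[
\THR_U=\inf_{\theta>0}\left[\frac d\theta+\int\left\{1-\frac{F_0(y)-F_1(y)}{\theta}\right\}_+\min\{f_0(y),f_1(y)\}\,\mathrm dy\right].
\]
In particular, let $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(\delta,1)$ with $\delta>0$, and let $\Phi$ be the standard normal distribution function. For every $z\ge\delta/2$,
\[
\THR_U=2\Phi(-z)\quad\text{when}\quad\kappa_L=1-8\int_z^\infty\{\Phi(y)-\Phi(y-\delta)\}\,\mathrm d\Phi(y).
\]
\end{corollary}

Corollary \ref{cor1} describes a knapsack problem. Harming an individual at outcome level $y$ uses $F_0(y)-F_1(y)$ of the budget $d$, so the worst case harms the two tails first. Table \ref{tab1} evaluates the normal example. A rule calibrated with a Gaussian copula can greatly exceed its harm threshold even when the expert's correlation is correct.

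\begin{table}[h]
\centering
\caption{Harm rates for a normal outcome shifted by one standard deviation, to two decimals. Makarov's upper bound is 0.62.}\label{tab1}
\begin{tabular}{lcccc}
\toprule
$\kappa_L$ & 0.25 & 0.50 & 0.70 & 0.90\\
\midrule
Sharp upper bound & 0.62 & 0.45 & 0.31 & 0.15\\
Gaussian copula with $\kappa=\kappa_L$ & 0.18 & 0.10 & 0.02 & 0.00\\
\bottomrule
\end{tabular}
\end{table}

\section{The Optimal Safe ITR}\label{sec4}

Applying Theorem \ref{thm1} at each $x$ turns \eqref{eq1} into a linear program. Its solution is the two-constraint analogue of the rule in \citet{Wu2025}.

\begin{proposition}[Optimal safe ITR]\label{prop1}
Under Assumptions \ref{as1} and \ref{as2}, a rule is feasible in \eqref{eq1} if and only if
\[
\E\{\pi(X)\THR_U(X)\}\le\lambda_1\quad\text{and}\quad\E\{\pi(X)\THQ_U(X)\}\le\lambda_2 .
\]
A solution $\pi^\dag$ exists. For some $\beta_1,\beta_2\ge0$, it equals one where $\tau(x)-\beta_1\THR_U(x)-\beta_2\THQ_U(x)$ is positive and zero where this quantity is negative.
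\end{proposition}

\subsection{Estimation Procedure}

In the rest of this section, outcomes lie in $[0,1]$. Expectations over $X$ refer to a known target distribution, such as the empirical distribution of the cohort to be treated.

\begin{condition}\label{cond1}
The estimators $\hat F_a(\cdot\mid x)$ are distribution functions on $[0,1]$, and for a known $\varepsilon$, with probability at least $1-\alpha$,
\[
\sup_x\sum_{a=0}^1\sup_y|\hat F_a(y\mid x)-F_a(y\mid x)|\le\varepsilon .
\]
\end{condition}

Suppose, for example, that there are $J$ strata with at least $n$ independent observations in each arm of each stratum. The empirical distribution functions then satisfy Condition \ref{cond1} with $\varepsilon=\{2\log(4J/\alpha)/n\}^{1/2}$, by the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart1990}. With continuous covariates, the condition requires a model or smoothness assumptions. The procedure has three steps.

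\begin{description}
\item[\normalfont\emph{Step 1 (plug-in).}] Compute $\hat\tau(x)$, $\widehat\THR_U(x)$ and $\widehat\THQ_U(x)$ from $\hat F_0$ and $\hat F_1$, using Theorem \ref{thm1}.
\item[\normalfont\emph{Step 2 (safety margins).}] Set
\[
\hat H_1(x)=\{1+\varepsilon/d(x)\}\widehat\THR_U(x)+\varepsilon,\qquad \hat H_2(x)=\widehat\THQ_U(x)+\varepsilon .
\]
\item[\normalfont\emph{Step 3 (optimization).}] Let $\hat\pi$ maximize $\E\{\pi(X)\hat\tau(X)\}$ subject to $\E\{\pi(X)\hat H_j(X)\}\le\lambda_j$ for $j=1,2$.
\end{description}

\subsection{Theoretical Analysis}

The margins in Step 2 come from a stability property that needs no density or margin condition.

\begin{lemma}\label{lem1}
Fix $d>0$. If two pairs of distributions on $[0,1]$ satisfy $\sum_a\sup_y|\hat F_a(y)-F_a(y)|\le\varepsilon$, then
\[
\THR_U\le(1+\varepsilon/d)\,\widehat\THR_U+\varepsilon,\qquad \THQ_U\le\widehat\THQ_U+\varepsilon .
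\]
The same inequalities hold with the two pairs interchanged.
\end{lemma}

\begin{theorem}[Safety and regret]\label{thm2}
Suppose that outcomes lie in $[0,1]$, that Assumptions \ref{as1} and \ref{as2} and Condition \ref{cond1} hold, and that $\kappa_L(x)\le\bar\kappa<1$ for all $x$. With probability at least $1-\alpha$, the rule $\hat\pi$ is feasible in \eqref{eq1} and
\[
R(\pi^\dag)-R(\hat\pi)\le\varepsilon\left(1+\frac{12}{1-\bar\kappa}+\frac3{\lambda_1}+\frac2{\lambda_2}\right).
\]
\end{theorem}

The factor $1/(1-\bar\kappa)$ cannot be removed.

\begin{theorem}[Lower bound]\label{thm3}
Consider a trial without covariates, with $N/2$ individuals in each arm and outcomes in $[0,1]$. Let $7/8\le\kappa_L<1$, $\lambda_1=1/4$ and $\lambda_2=1$. Suppose that a procedure $\tilde\pi$ satisfies $\P\{\THR(\tilde\pi)\le\lambda_1\}\ge3/4$ under every law obeying Assumption \ref{as2}. Then under some such law, with probability at least $1/2$,
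\[
R(\pi^\dag)-R(\tilde\pi)\ge\min\left\{\frac1{16},\ \frac1{56(1-\kappa_L)\sqrt N}\right\}.
\]
\end{theorem}

In this setting, Theorems \ref{thm2} and \ref{thm3} match up to constants for fixed $\alpha\le1/4$. Stronger expert knowledge permits a higher reward, but using it fully requires of order $(1-\kappa_L)^{-2}$ observations in the worst case.

\section{Expert Knowledge on Dichotomized Outcomes}\label{sec5}

An expert may prefer to state that $\I\{Y(0)>s\}$ and $\I\{Y(1)>t\}$ are nonnegatively correlated given $X$, whatever the thresholds $s$ and $t$. This is positive quadrant dependence. It is the case $C(u,v)=uv$ of the following assumption, in which we again suppress $x$.

\begin{assumption}\label{as3}
$\P\{Y(0)\le s,Y(1)\le t\}\ge C\{F_0(s),F_1(t)\}$ for all $s,t$, where $C$ is a given copula that is nondegenerate in the sense that
\[
\Gamma(u,v):=v-C(u,v)>0\quad\text{for all }u,v\in(0,1).
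\]
\end{assumption}

Every Gaussian copula with correlation in $(-1,1)$ is nondegenerate. Assumption \ref{as3} bounds the harm rate of each dichotomized pair:
\begin{equation}\label{eq3}
\P\{Y(0)>s,\ Y(1)<t\}\le b(s,t):=\Gamma\{F_0(s),F_1^-(t)\}.
\end{equation}

\begin{theorem}[Sharp bound under a copula constraint]\label{thm4}
Under Assumptions \ref{as1} and \ref{as3}, for arbitrary $F_0$ and $F_1$, the sharp upper bound on the harm rate is
\[
\inf\left\{\sum_{i=0}^k b(y_i,y_{i+1}):\ k\ge0,\ -\infty=y_0<y_1<\dots<y_{k+1}=\infty\right\}.
\]
\end{theorem}

Each chain of thresholds gives a union bound, and the theorem says that the best of these is exact. Chains with $k=1$ give Makarov's bound. For an ordinal outcome, the infimum is a shortest path through the outcome levels.

Under positive quadrant dependence, $b(s,t)=\{1-F_0(s)\}F_1^-(t)$. For a binary outcome, the chain $(y_1,y_2)=(0,1)$ gives $\P\{Y(0)=1\}\P\{Y(1)=0\}$, the bound of \citet{Wu2025} under nonnegative correlation. In the example of Table \ref{tab1}, the chain $(-0.7,0.5,1.7)$ gives a bound below 0.56. Positive quadrant dependence can therefore improve Makarov's bound for continuous outcomes as well.

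Under Assumption \ref{as3}, the sharp upper bound on the harm quantity is $\int b(y,y)\,\mathrm dy$, attained by $C$ itself. This is classical \citep{Cambanis1976} and follows from $\THQ=\int\P\{Y(1)<y<Y(0)\}\,\mathrm dy$. If $C$ depends measurably on $x$, Proposition \ref{prop1} holds with these two bounds, by the same proof.

\section{Conclusion}\label{sec6}

We have determined how much harm is compatible with given marginal distributions and a lower bound on Kendall's correlation or a nondegenerate lower bound on the copula. The bounds carry the expert-knowledge strategy of \citet{Wu2025} to ordinal and continuous outcomes without a parametric model for the joint distribution. As in the binary case, the expert's input cannot be verified from the trial, so the bounds are best reported as a curve in $\kappa_L$.

Two questions remain. We have no explicit sharp formula under a bound on the Pearson or Spearman correlation of the outcomes themselves, because the identity in Lemma \ref{s2} is specific to Kendall's coefficient. Also, Theorem \ref{thm3} concerns trials without covariates, and we have not determined the optimal regret with continuous covariates.

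\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Technical Proofs}

We suppress $x$ where possible and write $Y_a=Y(a)$. Primes on random variables denote an independent copy, so Assumption \ref{as2} reads
\[
\P(Y_0'<Y_0,\ Y_1'>Y_1)\le d .
\]
We use three elementary facts. First, $Q_a(u)\le y$ if and only if $u\le F_a(y)$. Second, $Q_a(u)<y$ implies $u\le F_a^-(y)$. Third, $Q_a(u)\ge y$ implies $u\ge F_a^-(y)$.

\subsection{Proof of Theorem \ref{thm1}}

Lemmas \ref{s1}--\ref{s3} replace the quadratic constraint by a linear one, and Lemma \ref{s4} solves the resulting problem.

\begin{lemma}\label{s1}
For any $(Y_0,Y_1)$ there are uniform variables $U,V$, possibly on an enlarged probability space, such that $Y_0=Q_0(U)$ and $Y_1=Q_1(V)$ almost surely, and
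\[
\E(U-V)_+\le\P(Y_0'<Y_0,\ Y_1'>Y_1).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be an independent uniform variable and put $\omega=(Y_0,Y_1,\xi)$. Let $\prec_0$ be the lexicographic order by $(Y_0,Y_1,\xi)$, and $\prec_1$ the lexicographic order by $(Y_1,Y_0,\xi)$. Set $U=\P(\omega'\prec_0\omega\mid\omega)$ and $V=\P(\omega'\prec_1\omega\mid\omega)$.

Ties have probability zero, so $\omega$ is the largest of $n+1$ independent copies with probability $1/(n+1)$. Hence $\E U^n=1/(n+1)$ for all $n$, and $U$ is uniform. Since $U\le F_0(Y_0)$, we have $Q_0(U)\le Y_0$. Both sides have law $F_0$, so they are equal almost surely. The same argument applies to $V$.

Finally, $(U-V)_+\le\P(\omega'\prec_0\omega,\ \omega\prec_1\omega'\mid\omega)$. The two orders agree on any pair that is tied in either outcome, so this event implies $Y_0'<Y_0$ and $Y_1'>Y_1$. Taking expectations completes the proof.
\end{proof}

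A \emph{matching} is a measure $\eta$ on $(0,1)^2$ whose two marginals are at most Lebesgue measure. Its marginal distribution functions $G_0,G_1$ are nondecreasing and 1-Lipschitz, vanish at 0, and have a common value $h$ at 1. Its \emph{cost} is
\[
\int(u-v)\,\mathrm d\eta=\int_0^1\{G_1(t)-G_0(t)\}\,\mathrm dt .
\]
Conversely, any such pair $(G_0,G_1)$ defines a \emph{sorted matching}, the image of Lebesgue measure on $(0,h)$ under $s\mapsto(G_0^{-1}(s),G_1^{-1}(s))$, where $G_a^{-1}(s)=\inf\{t:G_a(t)\ge s\}$. Its points satisfy $G_0(u)=G_1(v)=s$.

Adding the sorted matching of the functions $t-G_0(t)$ and $t-G_1(t)$ gives a law with uniform marginals. We call it the \emph{two-group law} of $(G_0,G_1)$. Its distribution function is
\begin{equation}\label{eqs1}
C_G(u,v)=\min\{G_0(u),G_1(v)\}+\min\{u-G_0(u),\,v-G_1(v)\}.
\end{equation}

\begin{lemma}\label{s2}
Under the two-group law, $\P(U'<U,\ V'>V)=\int_0^1|G_1(t)-G_0(t)|\,\mathrm dt$.
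\end{lemma}

\begin{proof}
Almost surely, either $G_0(U)=G_1(V)$ or $U-G_0(U)=V-G_1(V)$. In both cases \eqref{eqs1} gives $C_G(U,V)=\min\{U,V\}$. Therefore
\[
\P(U'<U,\ V'>V)=\E\{U-C_G(U,V)\}=\E(U-V)_+=\int_0^1\{t-C_G(t,t)\}\,\mathrm dt .
\]
By \eqref{eqs1}, $t-C_G(t,t)=|G_1(t)-G_0(t)|$.
\end{proof}

We treat the two harm measures together. Let $(\ell_0,\ell_1)=(1,0)$ for the harm rate and $(\ell_0,\ell_1)=(Q_0,Q_1)$ for the harm quantity. Put $\ell(u,v)=\ell_0(u)-\ell_1(v)$. In both cases the harm measure is $\E[\ell(U,V)\I\{Y_1<Y_0\}]$, the function $\ell_1$ is nondecreasing, and $\ell>0$ on the harm event. Let
\[
S=\{(u,v)\in(0,1)^2:\ v\le u,\ Q_1(v)<Q_0(u)\}.
\]

\begin{lemma}\label{s3}
The sharp upper bound on the harm measure equals
\[
L(d):=\sup\left\{\int\ell\,\mathrm d\eta:\ \eta\text{ is a matching concentrated on }S\text{ with cost at most }d\right\},
\]
and it is approached by admissible two-group laws.
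\end{lemma}

\begin{proof}
We first note that sorting preserves harm. Suppose that $Q_1(v)+\epsilon\le Q_0(u)$ almost everywhere under a matching, for some $\epsilon>0$. The laws of the two sides are then stochastically ordered. The nondecreasing functions $Q_1\circ G_1^{-1}+\epsilon$ and $Q_0\circ G_0^{-1}$ are almost everywhere their quantile functions. So the same inequality holds under the sorted matching. Sorting also preserves $\int\ell\,\mathrm d\eta$, which depends only on the marginals.

\emph{The sharp bound is at most $L(d)$.} Take an admissible law and the ranks $U,V$ of Lemma \ref{s1}. For $\epsilon>0$, restrict the law of $(U,V)$ to the event $\{Y_1+\epsilon\le Y_0\}$. This gives a matching, with marginal distribution functions $G_0,G_1$, say. Sort it, and then replace each point $(u,v)$ by $(u,\min\{u,v\})$. Call the result $\eta$.

The marginal distribution functions of $\eta$ are $G_0$ and $\max\{G_0,G_1\}$. Both are 1-Lipschitz, so $\eta$ is a matching, and it is concentrated on $S$. Since $G_1(t)-G_0(t)\le\P(V\le t<U)$, its cost is
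\begin{equation}\label{eqs2}
\int_0^1\{G_1(t)-G_0(t)\}_+\,\mathrm dt\le\E(U-V)_+\le d .
\end{equation}
Lowering $v$ does not decrease $\ell$. Hence $\E[\ell(U,V)\I\{Y_1+\epsilon\le Y_0\}]\le L(d)$. Now let $\epsilon\downarrow0$.

\emph{The sharp bound is at least $L(d)$.} Take a feasible $\eta$ and restrict it to $\{Q_1(v)+\epsilon\le Q_0(u)\}$. The restriction $\eta_\epsilon$ has cost at most $d$, and its marginals satisfy $G_0\le G_1$. Draw $(U,V)$ from the two-group law of $(G_0,G_1)$, and set $Y_0=Q_0(U)$ and $Y_1=Q_1(V)$. By Lemma \ref{s2},
\[
\P(Y_0'<Y_0,\ Y_1'>Y_1)\le\P(U'<U,\ V'>V)=\int_0^1(G_1-G_0)\,\mathrm dt\le d ,
\]
so this law is admissible. Its first group is harmed, so its harm measure is at least $\int\ell\,\mathrm d\eta_\epsilon$. Let $\epsilon\downarrow0$.
\end{proof}

For $\beta\ge0$, put $\varphi_a(u)=\ell_a(u)-\beta u$ and
\[
\Psi(\beta)=\sup\left\{\int\{\varphi_0(u)-\varphi_1(v)\}\,\mathrm d\eta:\ \eta\text{ is a matching concentrated on }S\right\}.
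\]
Clearly $L(d)\le\beta d+\Psi(\beta)$. The function $L$ is finite, nondecreasing and concave on $[0,\infty)$. At $d>0$ it therefore has a supergradient $\beta\ge0$, and for this $\beta$ equality holds. Since $|\Psi(\beta)-\Psi(0)|\le\beta$, we obtain
\begin{equation}\label{eqs3}
L(d)=\inf_{\beta>0}\{\beta d+\Psi(\beta)\}.
\end{equation}

Call $(p,q)\in[0,1]^2$ a \emph{cut} if $p=q$, or if $(p,q)=(F_0(y),F_1^-(y))$ for some $y\in\R$. Define
\[
m(t)=\inf_{(p,q)\text{ a cut}}\big[\Leb\{u>p:\varphi_0(u)>t\}+\Leb\{v\le q:\varphi_1(v)\le t\}\big],
\]
where $u$ and $v$ range over $(0,1)$. The bracket is Lipschitz in $(p,q)$, so countably many cuts suffice and $m$ is measurable.

\begin{lemma}\label{s4}
$\Psi(\beta)=\int_\R m(t)\,\mathrm dt$. For the harm quantity, this remains true if only cuts with $p=q$ are allowed.
\end{lemma}

\begin{proof}
For any cut, every $(u,v)\in S$ has $u>p$ or $v\le q$. If $p=q$, this holds because $v\le u$. Otherwise, $u\le F_0(y)$ gives $Q_1(v)<Q_0(u)\le y$, and so $v\le F_1^-(y)$. Thus any matching on $S$ satisfies
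\[
\int\{\varphi_0(u)-\varphi_1(v)\}\,\mathrm d\eta\le\int_\R\eta\{\varphi_1(v)\le t<\varphi_0(u)\}\,\mathrm dt\le\int_\R m(t)\,\mathrm dt .
\]
This also holds for any subfamily of cuts.

For the converse we use the duality theorem of \citet{Kellerer1984}. Let $c\ge0$ be a Borel function on $(0,1)^2$ that is bounded above by a sum of integrable functions of $u$ and of $v$. The theorem states that the supremum of $\E c(U,V)$ over laws with uniform marginals equals the infimum of $\int\psi_0+\int\psi_1$ over integrable functions with $\psi_0(u)+\psi_1(v)\ge c(u,v)$ everywhere.

Take $c(u,v)=\{\varphi_0(u)-\varphi_1(v)\}_+\I\{(u,v)\in S\}$. Restricting a law to $\{c>0\}$ gives a matching on $S$, so the supremum is at most $\Psi(\beta)$. It therefore suffices to show that $\int m\le\int\psi_0+\int\psi_1$ for every feasible pair. Since $\inf\psi_0+\inf\psi_1\ge0$, we may move a constant between the two functions and assume that both are nonnegative.

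Fix $t$, and let
\[
P=\{u:\varphi_0(u)-\psi_0(u)>t\},\qquad T=\{v:\varphi_1(v)+\psi_1(v)\le t\}.
\]
By feasibility, $P\times T$ is disjoint from $S$. Put $p^*=\sup P$ and $q^*=\inf T$, with $\sup\emptyset=0$ and $\inf\emptyset=1$. We claim that some cut has $p\ge p^*$ and $q\le q^*$.

If $p^*\le q^*$, take $(p^*,p^*)$. Suppose that $p^*>q^*$. Given $u<p^*$ and $v>q^*$, choose $\tilde u\in P$ and $\tilde v\in T$ with $\tilde u\ge u$, $\tilde v\le v$ and $\tilde v\le\tilde u$. Since $(\tilde u,\tilde v)\notin S$,
\[
Q_0(u)\le Q_0(\tilde u)\le Q_1(\tilde v)\le Q_1(v).
\]
Hence some real $y$ satisfies $Q_0(u)\le y\le Q_1(v)$ for all $u<p^*$ and $v>q^*$. Then $F_0(y)\ge p^*$ and $F_1^-(y)\le q^*$, which proves the claim.

For this cut, $u>p$ implies $u\notin P$, and $v<q$ implies $v\notin T$. Therefore
\[
m(t)\le\Leb\{\varphi_0-\psi_0\le t<\varphi_0\}+\Leb\{\varphi_1\le t<\varphi_1+\psi_1\}.
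\]
Integrating over $t$ gives $\int m\le\int\psi_0+\int\psi_1$.

For the harm quantity, $v\le u$ and $\varphi_0(u)>\varphi_1(v)$ already imply $(u,v)\in S$. Hence $P\times T$ contains no point with $v\le u$, and the case $p^*>q^*$ does not occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Part (c) and the final assertion follow from Lemma \ref{s3}, equation \eqref{eqs3} and Lemma \ref{s4}.

(a) Put $\beta=1/\theta$ and $t=-w/\theta$. Then $\varphi_0(u)>t$ means $u<w+\theta$, and $\varphi_1(v)\le t$ means $v\ge w$. If $w\notin(-\theta,1)$, the cut $(0,0)$ or $(1,1)$ gives $m(t)=0$. Otherwise write $[l,r]=[w,w+\theta]\cap[0,1]$. The value of a cut is
\[
(r-p)_++(q-l)_+=(r-l)-\big(\min\{p,r\}-\max\{q,l\}\big).
\]
The best cut with $p=q$ has value $r-l$. Hence $m(t)=r-l-K_\theta(w)$, where
\[
K_\theta(w)=\sup_y\big(\min\{F_0(y),w+\theta\}-\max\{F_1^-(y),w\}\big)_+ .
\]
The function $K_\theta$ vanishes outside $(-\theta,1)$, and $r-l$ integrates to $\theta$ over this interval. Therefore
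\begin{equation}\label{eqs4}
\Psi(1/\theta)=1-\frac1\theta\int_\R K_\theta(w)\,\mathrm dw .
\end{equation}
Substituting into \eqref{eqs3} proves (a).

(b) The lower bound is $1-\sup\P(Y_0\le Y_1)$. The coefficient $\kappa$ is symmetric and unchanged by shifts, so (a) applies to the pair $(Y_1+\epsilon,Y_0)$. It gives
\[
\sup\P(Y_0<Y_1+\epsilon)=1-\M_d\{F_1,F_0^-(\cdot+\epsilon)\}.
\]
As $\epsilon\downarrow0$, $F_0^-(y+\epsilon)$ decreases to $F_0(y)$. By monotone convergence and an interchange of suprema, the right side decreases to $1-\M_d(F_1,F_0)$.

It remains to show that the left side tends to $\sup\P(Y_0\le Y_1)$. It is never smaller than this value. The couplings of $F_0$ and $F_1$ form a weakly compact set. The admissible ones form a closed subset, because $\{y_0'<y_0,\ y_1'>y_1\}$ is open. Take laws $\P_n$ within $1/n$ of the supremum for $\epsilon=1/n$, and pass to a subsequence converging to an admissible $\P_\infty$. For each fixed $\epsilon>0$, the portmanteau theorem gives
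\[
\limsup_n\P_n(Y_0<Y_1+1/n)\le\P_\infty(Y_0\le Y_1+\epsilon).
\]
Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

Remark \ref{rm1} follows from Lemma \ref{s3}, since a matching of mass $h$ has cost at most $h(1-h)\le1/4$. For Remark \ref{rm2}, let $p_c$ and $p_d$ be the probabilities of strict concordance and strict discordance. When $p_c\ge p_d$, each of the three coefficients is at most $(p_c-p_d)/(p_c+p_d)\le1-2p_d=\kappa$. For Spearman's correlation $\rho$, note that the upper bound uses Assumption \ref{as2} only in \eqref{eqs2}, and that $2\E(U-V)_+=\E|U-V|\le\{(1-\rho)/6\}^{1/2}$.

\subsection{Proof of Corollary \ref{cor1}}

Let $g=F_0-F_1$, and let $\nu$ be the measure with density $\min\{f_0,f_1\}$. The function $g$ is continuous, nonnegative and unimodal with mode $y^*$. By \eqref{eqs3}, it suffices to show that $\Psi(1/\theta)=\int(1-g/\theta)_+\,\mathrm d\nu$.

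Let $\eta$ be a matching on $S$, and let $0<s<g(y^*)$. Write $\{g>s\}=(l,r)$. For $(u,v)\in S$, every $y\in[Q_1(v),Q_0(u))$ satisfies $g(y)<u-v$. So $u-v\le s$ forces $Q_1(v)<l$ or $Q_0(u)>r$, and
\[
\eta\{u-v\le s\}\le F_1(l)+1-F_0(r)=\nu\{g\le s\}.
\]
For $s\ge g(y^*)$, the same holds with $l=r=y^*$. Averaging over $s\in(0,\theta)$ gives $\Psi(1/\theta)\le\int(1-g/\theta)_+\,\mathrm d\nu$.

Conversely, restrict $\nu$ to $\{g<\theta,\ F_1>\epsilon\}$ and map $y$ to $(F_0(y),F_1(y)-\epsilon)$. The image is a matching, by the probability integral transform. It is concentrated on $S$, because $g\ge0$ and $Q_1\{F_1(y)-\epsilon\}<y=Q_0\{F_0(y)\}$ for $\nu$-almost every $y$. Letting $\epsilon\downarrow0$ gives the reverse inequality.

In the normal case, the set $B=\{g\le g(z)\}$ has $\nu(B)=2\Phi(-z)$, and the stated value of $\kappa_L$ gives $d=\int_B g\,\mathrm d\nu$. For every $\theta$, the expression to be minimized is at least $d/\theta+\int_B(1-g/\theta)\,\mathrm d\nu=\nu(B)$. Equality holds at $\theta=g(z)$. \hfill$\Box$

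\subsection{Proof of Proposition \ref{prop1}}

The pairs consisting of $x$ and a coupling admissible at $x$ form a Borel set with nonempty sections. Both harm measures are Borel functions of the coupling. By \citet[Propositions 7.47 and 7.50]{Bertsekas1978}, the supremum of such a function over each section is universally measurable, and for each $\epsilon>0$ there is a universally measurable selection within $\epsilon$ of it. Combining a selection with the observed law of $(X,A)$ gives an admissible law. Hence the suprema of $\THR(\pi)$ and $\THQ(\pi)$ are $\E\{\pi(X)\THR_U(X)\}$ and $\E\{\pi(X)\THQ_U(X)\}$.

The functions $\tau$, $\THR_U$ and $\THQ_U$ are integrable, and the set of rules is weak-$*$ compact, so a solution exists. The rule $\pi\equiv0$ is strictly feasible, so there are Lagrange multipliers $\beta_1,\beta_2\ge0$. A solution maximizes $\E[\pi(X)\{\tau(X)-\beta_1\THR_U(X)-\beta_2\THQ_U(X)\}]$ over all rules. This gives the stated form after a change on a null set. \hfill$\Box$

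\subsection{Proofs of Lemma \ref{lem1} and Theorem \ref{thm2}}

\begin{proof}[Proof of Lemma \ref{lem1}]
The functions $K_\theta$ and $\hat K_\theta$ differ by at most $\varepsilon$ and vanish outside $(-\theta,1)$. By \eqref{eqs4}, $\Psi(1/\theta)\le\hat\Psi(1/\theta)+\varepsilon+\varepsilon/\theta$. Since $\hat\Psi\ge0$,
\[
d/\theta+\Psi(1/\theta)\le(1+\varepsilon/d)\{d/\theta+\hat\Psi(1/\theta)\}+\varepsilon .
\]
Taking the infimum over $\theta$ proves the first inequality.

For the harm quantity, $S$ may be replaced in Lemma \ref{s3} by $\{v\le u\}$. Indeed, discarding points with $Q_0(u)\le Q_1(v)$ neither lowers the objective nor raises the cost. The feasible matchings then do not depend on the marginals. Hence the two bounds differ by at most $\sum_a\int_0^1|Q_a-\hat Q_a|=\sum_a\int_0^1|F_a-\hat F_a|\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Work on the event in Condition \ref{cond1}. Lemma \ref{lem1} gives $\THR_U\le\hat H_1$ and $\THQ_U\le\hat H_2$, so $\hat\pi$ is feasible by Proposition \ref{prop1}.

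Let $d_0=(1-\bar\kappa)/4$. If $\varepsilon>d_0$, the regret bound exceeds one and is trivial. Otherwise Lemma \ref{lem1} gives
\[
\hat H_1\le(1+3\varepsilon/d_0)\THR_U+3\varepsilon,\qquad\hat H_2\le\THQ_U+2\varepsilon .
\]
Put $s=\varepsilon(3/d_0+3/\lambda_1+2/\lambda_2)$. Then $\bar\pi=\pi^\dag/(1+s)$ is feasible in Step 3, and $R(\pi^\dag)-R(\bar\pi)\le s$. Since $\hat\pi$ is optimal in Step 3 and $|\hat\tau-\tau|\le\varepsilon$,
\[
R(\bar\pi)-R(\hat\pi)\le\E[\{\bar\pi(X)-\hat\pi(X)\}\{\tau(X)-\hat\tau(X)\}]\le\varepsilon .
\]
Adding the two bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Here $d\le1/32$. In both arms, spread mass $1/2$ uniformly on $(0,1/2)$. Let $F_0$ have further atoms of mass $1/4$ at $0$ and at $1/2$. For $\delta\in[2d,4d]$, let $F_{1,\delta}$ have atoms of mass $1/4-\delta$ at $0$ and $1/4+\delta$ at $1$. Then $\tau=1/8+\delta$, and $F_0-F_{1,\delta}=\delta$ on $[0,1/2)$.

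We claim that $\THR_U=d/\delta$. If $(u,v)\in S$, then $y=Q_1(v)$ lies in $[0,1/2)$, and $u-v>F_0(y)-F_{1,\delta}(y)=\delta$. So a feasible matching has mass at most $d/\delta$. Conversely, for small $\epsilon>0$, the points $(u,u-\delta-\epsilon)$ with $1/4<u<1/4+d/(\delta+\epsilon)$ carry a matching on $S$ with cost $d$ and mass $d/(\delta+\epsilon)$. Lemma \ref{s3} proves the claim. The constraint on the harm quantity always holds, so $\pi^\dag=\delta/(4d)$.

Let $\gamma=\min\{2d,1/(7\sqrt N)\}$, and compare $\delta_0=2d$ with $\delta_1=2d+\gamma$. Under $\delta_0$, there are admissible laws with harm rates tending to $1/2$, and they all generate the same data. Safety under each of them implies $\P_{\delta_0}(\tilde\pi\le1/2)\ge3/4$.

The chi-squared divergence of $F_{1,\delta_1}$ from $F_{1,\delta_0}$ is
\[
\frac{\gamma^2}{1/4-\delta_0}+\frac{\gamma^2}{1/4+\delta_0}\le10\gamma^2 .
\]
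The Kullback--Leibler divergence between the two samples is therefore at most $5N\gamma^2$. By Pinsker's inequality, their total variation distance is at most $(5N/2)^{1/2}\gamma<1/4$. Hence $\P_{\delta_1}(\tilde\pi\le1/2)\ge1/2$. On this event the regret under $\delta_1$ is at least
\[
\frac{\gamma}{4d}\cdot\frac18=\min\left\{\frac1{16},\ \frac1{56(1-\kappa_L)\sqrt N}\right\}.
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm4}}

Let $H$ denote the stated infimum.

\emph{Validity.} Fix a chain. If $Y_1<Y_0$, choose $i$ with $y_i<Y_0\le y_{i+1}$. Then $Y_0>y_i$ and $Y_1<y_{i+1}$. The union bound and \eqref{eq3} show that the harm rate is at most $H$.

\emph{Sharpness.} We may assume $H>0$. The function $\Gamma(u,v)$ is the probability of $\{U>u,V\le v\}$ under $C$. It is therefore nonincreasing in $u$, nondecreasing in $v$, and 1-Lipschitz in each argument. It also satisfies $\Gamma(u,v)\ge(v-u)_+$, $\Gamma(u,0)=0$ and $\Gamma(u,1)=1-u$.

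For $y\in[-\infty,\infty]$, let $D(y)$ be the infimum of $\sum_i b(y_i,y_{i+1})$ over all finite sequences from $-\infty$ to $y$, increasing or not. Then $D(-\infty)=0$ and $D(t)\le D(s)+b(s,t)$. An intermediate term $y_{i+1}\le y_i$ can be deleted at no extra cost, since $b(y_i,y_{i+2})\le b(y_{i+1},y_{i+2})$. Hence $D(\infty)=H$. Taking infima over $y\in[-\infty,\infty]$, define
\[
G_0(u)=\inf_y\big[D(y)+\{u-F_0(y)\}_+\big],\qquad G_1(v)=\inf_y\big[D(y)+\Gamma\{F_0(y),v\}\big].
\]
Both functions are nondecreasing and 1-Lipschitz, vanish at 0, and equal $H$ at 1. Moreover,
\begin{equation}\label{eqs5}
G_0\le G_1,\qquad G_1(v)-G_0(u)\le\Gamma(u,v),\qquad G_0\{F_0(y)\}\le D(y)\le G_1\{F_1^-(y)\}.
\end{equation}
The first property follows from $\Gamma(p,v)\ge(v-p)_+$. The second follows from $\Gamma(p,v)\le\Gamma(u,v)+(u-p)_+$. The third follows from the definition of $G_0$ and the triangle inequality for $D$.

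We now perturb these functions so that harm is strict. Fix $0<\gamma<H/3$, and put $\epsilon=\gamma\,\Gamma(1-\gamma,\gamma)\in(0,\gamma]$. Let $\chi(z)=(1-\gamma)\min\{z_+,H-3\gamma\}$, and set
\[
\tilde G_0=\chi(G_0-\gamma-\epsilon),\qquad\tilde G_1=\chi(G_1-\gamma).
\]
These are the marginal distribution functions of a matching of mass $h=(1-\gamma)(H-3\gamma)$, and $\tilde G_0\le\tilde G_1$. Draw $(U,V)$ from their two-group law, and set $Y_0=Q_0(U)$ and $Y_1=Q_1(V)$.

We first check Assumption \ref{as3}. Put $z=\tilde G_1(v)-\tilde G_0(u)$. If $z>0$, then $G_1(v)>\gamma$ and $G_0(u)<H-\gamma$. These imply $v>\gamma$ and $u<1-\gamma$, so $\epsilon\le\gamma\,\Gamma(u,v)$. By \eqref{eqs5},
\[
z\le(1-\gamma)\{\Gamma(u,v)+\epsilon\}\le\Gamma(u,v).
\]
Next, \eqref{eqs1} gives $v-C_{\tilde G}(u,v)=z_++(v-u-z)_+$. If $v\ge u$, then $z\ge0$, and this sum is $\max\{z,v-u\}$. If $v<u$, then $v-\tilde G_1(v)\le v-\tilde G_0(v)\le u-\tilde G_0(u)$, and the sum is $z_+$. In both cases it is at most $\Gamma(u,v)$. Thus $C_{\tilde G}\ge C$, and Assumption \ref{as3} holds.

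Finally, every point of the first group is harmed. At such a point $\tilde G_0(u)=\tilde G_1(v)\in(0,h)$, so $G_0(u)=G_1(v)+\epsilon$. If $Q_0(u)\le Q_1(v)=:y$, then $u\le F_0(y)$ and $v\ge F_1^-(y)$. By \eqref{eqs5} this would give $G_0(u)\le G_1(v)$, a contradiction. The harm rate is therefore at least $(1-\gamma)(H-3\gamma)$, which tends to $H$ as $\gamma\downarrow0$. \hfill$\Box$

\end{document}
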